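# Capacity, Stability Domains, and Speed of Recall in Nets of Threshold Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**—The time that a net of $n$ threshold elements needs to recall one of very many stable states from arbitrarily placed errors is studied. Suppose that a net has $2^{\alpha n}$ equilibrium states, and that one transition reduces any $R$ errors in any of them to at most $r$. It is proved that $r+1$ is at least of order $\alpha R^2/(n\log n)$, whatever the weights are.

For every fixed rate $0<\alpha<1$, this determines the best possible recall through nested Hamming neighborhoods. The $k$th stability domain can have radius $n^{1-2^{-k}}$ and no more, up to a logarithmic factor. For a sufficiently small fixed fraction of errors, $\log_2\log_2 n+O(1)$ such transitions are necessary and sufficient. These limits are attained by a symmetric net with negative correlation weights and suitably chosen thresholds.

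If nested neighborhoods and symmetric weights are not required, $2^{n^{1-\epsilon}}$ equilibrium states can be recalled from any fixed fraction $\rho<1/4$ of errors in $\log_2(1/\epsilon)+O_\rho(1)$ transitions, for all large $n$. In both constructions the remembered states form a code and are not prescribed in advance.

**Index Terms**—Associative memory, error correction, information capacity, nets of threshold elements, recall time, stability domain.

## I. Introduction

An associative memory should hold many patterns, recover each from a badly damaged cue, and do so quickly. Amari [1] treated the last two requirements together. He surrounded an equilibrium state with Hamming neighborhoods $D_0\subset D_1\subset\cdots$, called stability domains, such that one transition carries $D_k$ into $D_{k-1}$. His stability numbers give such domains for a given net. The present paper asks how large the $k$th domain can be in the best net with a given number of stable states.

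For the correlation net of [1] and [2], Komlós and Paturi [3] proved recall from a fixed fraction of arbitrary errors in $O(\log\log n)$ transitions, when on the order of $n/\log n$ random patterns are stored. Far more states can be stable if they are allowed to form a code. Hillar and Tran [4] stored the cliques of a graph, Chaudhuri and Fiete [5] obtained exponentially many robust states from expander graphs, and Kumar *et al.* [6] obtained superpolynomial capacity for cycles. The expander codes behind [5] have a parallel decoder that takes $O(\log n)$ rounds [7]. These results do not tell how fast a net with exponentially many stable states can be.

The paper has three parts. In the first, an inequality is proved for a single transition of an arbitrary net. It implies that recall of $2^{\alpha n}$ states from a fixed fraction of errors through nested stability domains takes at least

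$$\tau(n,\alpha)=\log_2\frac{\log_2 n}{\log_2(2/\alpha)} \tag{1}$$

transitions, up to an additive constant. The weights may be any real numbers, and the states may lie on cycles.

In the second part, this limit is attained for every fixed $\alpha<1$ and a sufficiently small fraction of errors. Thus the speed found in [3] for fewer than $n$ patterns is compatible with $2^{0.99n}$ stable states, and at such a rate it is the best that nested domains allow.

In the third part, a net is constructed that recalls $2^{\alpha n}$ states in $\tau(n,\alpha)+O(1)$ transitions for all sufficiently small $\alpha\ge n^{-1/2}$, and for any fixed fraction of errors below $1/4$. For $\alpha=n^{-\epsilon}$ the recall time is bounded independently of $n$. This net is not claimed to have nested domains, and no matching lower bound is proved for unrestricted recall.

## II. Limit of Recall Through Nested Stability Domains

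### A. Nets and Stability Radii

A net of $n\ge2$ elements is given by a real matrix $W=(w_{ij})$ and a real vector $h$. Its states are the vectors $x\in\{1,-1\}^n$, and its state-transition operator $T$ is

$$(Tx)_i=\operatorname{sgn}\Big(\sum_j w_{ij}x_j-h_i\Big),$$

where $\operatorname{sgn}u=1$ for $u>0$ and $-1$ otherwise. The Hamming distance is written $\operatorname{dis}(x,y)$, and $N(x,r)$ is the set of states within distance $r$ of $x$. The Euclidean norm is $|\cdot|$, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript.

A set $X$ of at least two states is called a *memory* if $T$ maps it one-to-one onto itself. It then consists of equilibrium states and cycles. Its *rate* is $\alpha=(\log|X|)/n$.

Integers $0=r_0\le r_1\le\cdots\le r_k<n$ are called *stability radii* of $X$ if

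$$T\,N(x,r_j)\subset N(Tx,r_{j-1})\qquad(x\in X,\ j=1,\dots,k). \tag{2}$$

In this case $T^kz=T^kx$ for all $z\in N(x,r_k)$, and we speak of recall through nested stability domains.

The stability numbers of an equilibrium state in [1] satisfy (2), but no particular way of calculating the radii is assumed here. If equilibrium states have individual radii, a fraction at least $n^{-k}$ of them share the same ones. Requiring common radii therefore costs at most $k\log n$ bits.

### B. Error Reduction by a Single Transition

We shall divide the states into a small number of classes, and show that two states of one class cannot have very different images if both resist errors. The first lemma uses the familiar argument of weak regularity [8].

*Lemma 1:* Let $\mathcal L$ be a family of subsets of $\{1,\dots,n\}$, and let $\Delta>0$. The states can be divided into at most $(2|\mathcal L|+1)^{n^2/\Delta^2}$ classes so that any $x,y$ in one class satisfy

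$$\Big|\sum_{j\in L}(x_j-y_j)\Big|\le2\Delta\qquad(L\in\mathcal L). \tag{3}$$

*Proof:* Given $x$, start from $v=0$. As long as there are $L\in\mathcal L$ and a sign $\sigma$ with $\sigma\sum_{j\in L}(x_j-v_j)>\Delta$, add $\sigma\Delta/n$ to the components of $v$ in $L$. Each correction decreases $|x-v|^2$ by at least $\Delta^2/n$, so there are at most $n^2/\Delta^2$ corrections. Classify $x$ by the final vector $v$. Counting the sequences of corrections bounds the number of classes, and (3) follows from the triangle inequality.

For $1\le t\le n$, let $\mathcal L_t$ consist of all sets

$$\Big\{j:\sum_{i\in I}\lambda_iw_{ij}>1\Big\},\qquad |I|=t,\quad\lambda\in\mathbb R^I.$$

Fix $I$. A slight shrinking of $\lambda$ leaves the set unchanged and moves $\lambda$ off the hyperplanes $\sum_i\lambda_iw_{ij}=1$. These hyperplanes divide $\mathbb R^I$ into at most $\sum_{i\le t}\binom ni\le(en/t)^t$ regions. Hence

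$$|\mathcal L_t|\le(en/t)^{2t}, \tag{4}$$

regardless of the magnitudes of the weights.

*Lemma 2:* Let $t,\Delta,R$ be positive integers with $\Delta+t\le R/56$. Suppose that $x,y$ satisfy (3) for $\mathcal L_t$, and that $\operatorname{dis}(Tx,Ty)\ge t$. Then there are $x'\in N(x,R)$ and $y'\in N(y,R)$ with

$$\operatorname{dis}(Tx',Tx)+\operatorname{dis}(Ty',Ty)\ge t/56.$$

*Proof:* Choose a set $I$ of $t$ elements on which $Tx$ and $Ty$ differ, and put $D=\{j:x_j\ne y_j\}$. For each $i\in I$, choose an index $j\in D$ maximizing $|w_{ij}|$. The maximum, denoted by $\omega_i$, is positive because element $i$ distinguishes $x$ from $y$. Let $J$ be the set of chosen indices, so that $|J|\le t$. Put

$$D'=D\setminus J,\qquad g_j=x_j(w_{ij})_{i\in I},\qquad Q=2\Delta+t.$$

We first show that there are numbers $q_j$, $j\in D'$, satisfying

$$0\le q_j\le1,\qquad\sum_{j\in D'}q_j\le Q,\qquad\sum_{j\in D'}q_jg_j=\sum_{j\in D'}g_j. \tag{5}$$

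Take any $\lambda\in\mathbb R^I$, and put $v_j=\sum_{i\in I}\lambda_iw_{ij}$. For $\theta>0$, let $n_+(\theta)$ and $n_-(\theta)$ count the $j\in D'$ with $x_jv_j>\theta$ and $x_jv_j<-\theta$, respectively. Then

$$n_+(\theta)-n_-(\theta)\le\sum_{j\in D,\ v_j>\theta}x_j-\sum_{j\in D,\ v_j<-\theta}x_j+t\le Q.$$

The last inequality holds because $\{j:v_j>\theta\}$ and $\{j:v_j<-\theta\}$ belong to $\mathcal L_t$, while $x_j-y_j$ is $2x_j$ on $D$ and zero elsewhere. Consequently,

$$\lambda\cdot\sum_{j\in D'}g_j=\int_0^\infty(n_+-n_-)\,d\theta\le\int_0^\infty\min(n_+,Q)\,d\theta.$$

The last integral is the sum of the $Q$ largest positive numbers among the $\lambda\cdot g_j$, or of all the positive ones if there are fewer. It is therefore the maximum of $\lambda\cdot\sum q_jg_j$ under the first two conditions in (5). Since $\lambda$ is arbitrary, the separation theorem for closed convex sets gives (5).

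Put $p_j=q_j/2$ on $D'$ and $p_j=1/2$ on $J$. Then

$$\sum_{j\in D}(1-2p_j)g_j=0,\qquad\sum_{j\in D}p_j\le\Delta+t. \tag{6}$$

Let $\zeta_j$, $j\in D$, be independent zero-one variables with means $p_j$. Obtain $x'$ and $y'$ by reversing, in both $x$ and $y$, the components in $S=\{j:\zeta_j=1\}$. By (6), for $i\in I$,

$$(Tx)_i\sum_jw_{ij}(x'_j-y'_j)=-4\xi_i,\qquad \xi_i=(Tx)_i\sum_{j\in D}w_{ij}x_j(\zeta_j-p_j).$$

If element $i$ kept its output at both $x'$ and $y'$, the left side would be positive. Thus $\xi_i>0$ forces an error of element $i$ at one of the two states.

The probability of this event is estimated by the fourth moment method [9]. The summands of $\xi_i$ are independent, centered, and bounded by $\omega_i$. By the choice of $J$, one of them has variance $\omega_i^2/4$. Writing $\sigma^2=\mathbb E\xi_i^2$, we obtain

$$\mathbb E\xi_i^4\le3\sigma^4+\omega_i^2\sigma^2\le7\sigma^4.$$

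Hölder's inequality gives $\mathbb E|\xi_i|\ge\sigma/\sqrt7$. On the other hand,

$$\tfrac12\mathbb E|\xi_i|=\mathbb E\max(\xi_i,0)\le\sigma\Pr(\xi_i>0)^{1/2}.$$

Hence $\Pr(\xi_i>0)\ge1/28$.

By (6) and Markov's inequality, $\Pr(|S|>R)\le1/56$. For each $i\in I$, the events $\xi_i>0$ and $|S|\le R$ therefore occur together with probability at least $1/56$. Summing over $I$ shows that some $S$ with $|S|\le R$ causes at least $t/56$ errors.

*Theorem 1:* Let $1\le R\le n$ and $0\le r<n$ be integers. In an arbitrary net, let $X$ be a set of states such that $T\,N(x,R)\subset N(Tx,r)$ for all $x\in X$. Then

$$\log|TX|\le C\Big(\frac nR\Big)^2(r+1)\ln\frac{en}{r+1}. \tag{7}$$

*Proof:* Put $t=112(r+1)$. If $t>R/112$, the right side of (7) exceeds $n$ for a suitable $C$. Otherwise put $\Delta=\lfloor R/112\rfloor$, so that $\Delta\ge R/113$ and $\Delta+t\le R/56$.

Apply Lemma 1 to $\mathcal L_t$. If $x,y\in X$ lie in one class, then $\operatorname{dis}(Tx,Ty)<t$, since Lemma 2 would otherwise give $2r\ge t/56=2r+2$. Each class thus contributes at most $(en/t)^t$ images. By (4),

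$$\ln|TX|\le\Big(\frac{113n}{R}\Big)^2\ln\{3(en/t)^{2t}\}+t\ln(en/t),$$

which implies (7).

### C. Bounds on the Stability Radii

At a fixed positive rate, Theorem 1 says that one transition can at best square the fraction of errors, apart from a logarithmic factor. We now apply it to successive domains.

*Theorem 2:* Let a memory $X$ of rate $\alpha$ have stability radii $r_0,\dots,r_k$, where $k\ge1$.

a) The radius $r_k$ satisfies

$$r_k\le C(n/\alpha)^{1-2^{-k}}\log n. \tag{8}$$

b) If $r_k\ge\rho n$ with $\rho>0$, then

$$k\ge\tau(n,\alpha)-C_\rho \tag{9}$$

and

$$\log|X|\le C_\rho\,n^{1-1/(2^k-1)}(\log n)^2. \tag{10}$$

*Proof:* Put $a_j=\alpha(r_j+1)/n$, so that $n^{-2}\le a_j\le1$. Theorem 1 gives

$$a_j^2\le C_1a_{j-1}\ln(e/a_{j-1}) \tag{11}$$

with an absolute constant $C_1\ge1$. When $r_j=0$, this inequality is trivial. Since $a\ln(e/a)\le2\sqrt a$, it follows that $a_{j-1}\ge a_j^4/(4C_1^2)$. Hence

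$$\ln(e/a_{j-1})\le C_2\ln(e/a_j)$$

with an absolute constant $C_2\ge1$.

Put $K=C_1C_2^2$ and $\chi(a)=a/\{K\ln(e/a)\}$. The last two displayed inequalities give $\chi(a_{j-1})\ge\chi(a_j)^2$. Therefore

$$\chi(a_k)^{2^k}\le\chi(a_0)\le\alpha/n. \tag{12}$$

As $\ln(e/a_k)\le C\log n$, this proves (8). Solving (8) for $\alpha$ gives (10).

Finally, $\chi(a)\ge a^2/K$ and $a_k\ge\alpha\rho$. Thus (12) yields $2^k\log\{K/(\alpha\rho)^2\}\ge\log n$, which implies (9).

*Example:* Apart from logarithmic factors, a memory of fixed positive rate has $r_1\le n^{1/2}$, $r_2\le n^{3/4}$, and $r_3\le n^{7/8}$. The same bounds hold for a single cycle of exponential length.

## III. A Correlation Net That Attains the Limit

### A. Equilibrium States

Let $1\le m\le n/2$, and let the rows of an $m\times n$ matrix $A$ be patterns with components $\pm1$. For $\beta\in\mathbb R^m$, consider the net

$$W=E-\frac1mA^{\mathsf T}A,\qquad h=-\frac1mA^{\mathsf T}\beta, \tag{13}$$

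where $E$ is the unit matrix. The matrix $W$ is symmetric, has zero diagonal, and satisfies $|w_{ij}|\le1$. It is the weight matrix that the type I net of [1] acquires from these patterns, with its sign reversed and its self-connections removed.

The resulting iteration is known in communication theory as multistage detection [10]. Remembering the solutions of linear constraints is also an established idea [11]. Here the constraints are imposed only approximately. Let

$$X=\Big\{x:\ \big|\big(A^{\mathsf T}(Ax-\beta)\big)_i\big|\le m/2\ \text{ for all }i\Big\}. \tag{14}$$

Since $Wx-h=x-A^{\mathsf T}(Ax-\beta)/m$, every $x\in X$ satisfies

$$x_i(Wx-h)_i\ge1/2\qquad(i=1,\dots,n) \tag{15}$$

and is an equilibrium state.

*Lemma 3:* For every $A$ there is a vector $\beta$ such that

$$\log|X|\ge n-Cm\ln(n/m).$$

*Proof:* Let $V$ be the set of $y\in\mathbb R^m$ satisfying $|y|^2\le mn$ and $|(A^{\mathsf T}y)_i|\le m/2$ for all $i$. Put $\kappa^2=2\ln(2n/m)$ and $\sigma^2=m/(4\kappa^2)$, and let $y$ have independent normal components of mean zero and variance $\sigma^2$.

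Each of the $n$ linear conditions fails with probability at most $e^{-\kappa^2/2}=m/(2n)$. Šidák's inequality [12] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. All the linear conditions therefore hold with probability at least $(1-m/(2n))^n\ge e^{-m}$. Markov's inequality applied to $\exp\{|y|^2/(4\sigma^2)\}$ gives

$$\Pr(|y|^2>mn)\le2^{m/2}e^{-\kappa^2n}\le e^{-m}/2.$$

Since the density of $y$ is at most $(2\pi\sigma^2)^{-m/2}$,

$$\operatorname{vol}V\ge\tfrac12e^{-m}(2\pi\sigma^2)^{m/2}.$$

The average of $|Ax|^2$ over all states is $mn$, so at least half of the states satisfy $|Ax|^2\le2mn$. For these states, $Ax-V$ lies in the ball of radius $3\sqrt{mn}$ about the origin, whose volume is at most $(18\pi en)^{m/2}$. If $\beta$ is chosen uniformly from this ball, the expected size of $X$ is at least

$$2^{n-2}e^{-m}\Big(\frac{m}{36e\kappa^2n}\Big)^{m/2}.$$

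This proves the lemma.

### B. Stability Radii

For $0\le s\le n$, define

$$\phi(s)=\frac{Bs}{m}\ln\frac{en}{s},\qquad\phi(0)=0,$$

where $B\ge2$ is an absolute constant chosen in the next lemma. The function $\phi$ is increasing, and $\phi(s)>s/n$ for $s>0$. The lemma is a form of the restricted isometry property of random matrices [13].

*Lemma 4:* Let the entries of $A$ be independent uniform signs. With probability at least $1-n^{-2}$,

$$|u^{\mathsf T}Wv|\le\sqrt{\phi(s)/32}\;|u|\,|v| \tag{16}$$

holds for all integers $s\ge1$ with $\phi(s)\le1$, and all $u,v\in\{0,1,-1\}^n$ having at most $s$ nonzero components each.

*Proof:* For a row $a$ of $A$, the variable $(a\cdot u)(a\cdot v)$ has mean $u\cdot v$ and subexponential norm at most $C|u||v|$. Bernstein's inequality [14, Sec. 2.8] gives

$$\Pr\big(|u^{\mathsf T}Wv|>\delta|u||v|\big)\le2e^{-cm\delta^2}\qquad(0<\delta\le1).$$

For given $s$ there are at most $(en/s)^{4s}$ pairs $u,v$. Take $\delta^2=\phi(s)/32$, and choose $B$ so that $cB/32\ge7$. The probability of failure for this $s$ is at most $2(en/s)^{-3s}\le2(en)^{-3}$. Summation over $s$ completes the proof.

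*Theorem 3:* Let $A$ have the property in Lemma 4, and choose $\beta$ by Lemma 3. The net (13) has a set $X$ of at least $2^{n-Cm\ln(n/m)}$ equilibrium states such that

$$\phi\big(\operatorname{dis}(Tz,x)\big)\le\phi\big(\operatorname{dis}(z,x)\big)^2 \tag{17}$$

whenever $x\in X$ and $\phi(\operatorname{dis}(z,x))\le1$.

*Proof:* Write $z=x+2v$, $s=\operatorname{dis}(z,x)$, and $r=\operatorname{dis}(Tz,x)$. We may assume $s\ge1$. By (15), every element with $(Tz)_i\ne x_i$ satisfies $-x_i(Wv)_i\ge1/4$.

Choose $r'=\min(r,s)$ such elements. Put $u_i=-x_i$ on them and $u_i=0$ elsewhere. By (16),

$$r'/4\le u^{\mathsf T}Wv\le\sqrt{\phi(s)r's/32}.$$

Hence $r'\le s\phi(s)/2<s$, and so $r=r'$. The number $s'=s\phi(s)/2$ is at least $s^2/n$, which gives $\ln(en/s')\le2\ln(en/s)$. Therefore $\phi(r)\le\phi(s')\le\phi(s)^2$.

Let $R_k(n,\alpha)$ be the largest $k$th stability radius among all memories of rate at least $\alpha$ in all nets of $n$ elements.

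*Theorem 4:* Fix $0<\alpha<1$. For all sufficiently large $n$, the following statements hold.

a) For every $k\ge1$,

$$c_\alpha\frac{n^{1-2^{-k}}}{\log n}\le R_k(n,\alpha)\le C_\alpha n^{1-2^{-k}}\log n.$$

b) There is $\rho_\alpha>0$ such that, for fixed $0<\rho\le\rho_\alpha$, the least $k$ with $R_k(n,\alpha)\ge\rho n$ is

$$\log\log n+O_{\alpha,\rho}(1).$$

A single net of the form (13) attains the lower bounds in a) for all $k$, as well as the recall time in b).

*Proof:* The impossibility statements follow from Theorem 2. For the construction, take $m=\lfloor\mu n\rfloor$ in Theorem 3, with $\mu=\mu(\alpha)>0$ small enough to give rate at least $\alpha$.

Let $r_j$ be the largest integer with $\phi(r_j)\le n^{-2^{-j}}$. Then $r_0=0$, and (17) shows that these numbers are stability radii. They satisfy

$$r_j\ge\Big\lfloor\frac{m\,n^{-2^{-j}}}{B\ln(en)}\Big\rfloor,$$

which proves a). For $j\ge\log\log n$, we have $n^{-2^{-j}}\ge1/2$. Since $\phi(\lceil\rho_\alpha n\rceil)\le1/2$ for sufficiently small $\rho_\alpha$ and large $n$, b) follows.

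## IV. Recall in a Bounded Number of Transitions

When the rate is small, most of the elements can be used to protect a small net of the form (13). The plan is to remove nearly all errors in a bounded number of transitions, and then let the small net finish by (17).

### A. Circuits for Coding

A *circuit* is a layered feedforward arrangement of threshold elements, each layer reading the preceding one. Its depth is the number of layers, and its size is the number of elements. Inside a net, the output of a circuit of depth $D$ at time $t+D$ depends only on its input at time $t$. "Bounded depth" will mean depth at most an absolute constant.

A majority needs one element. A product of $k$ signs needs depth two and $O(k)$ elements: the first layer compares the number of negative signs with $1,\dots,k$, and the second takes an alternating sum. We use signs and bits interchangeably.

The codes below are assembled from known ideas. Distributing bits along an expander is due to Alon *et al.* [15], and codes of polynomial length with decoders of bounded depth were given by Goldwasser *et al.* [16]. Proofs are included for the forms needed here.

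There is an integer $b_0\ge2$ such that, on any number of vertices, some $b_0$-regular multigraph has a neighbor-averaging operator of norm at most $1/2$ on functions of mean zero [17, Ch. 21]. Taking powers gives degree $b$ and norm at most $b^{-\gamma}$ for every power $b$ of $b_0$, where $\gamma=1/\log b_0$. Let a function on such a graph take values in $[0,1]$ and have mean at most $\delta<\theta$. Its variance is at most $\delta$. By Chebyshev's inequality, the fraction of vertices whose neighbor average is at least $\theta$ is at most

$$b^{-2\gamma}\delta/(\theta-\delta)^2. \tag{18}$$

*Lemma 5:* Let $b$ be a power of $b_0$, and let $k,H\ge1$ be integers. Words of length $k$ can be encoded into words of length $k2^b$ with the following property. From $H$ copies of a codeword, with an average fraction of errors at most $\delta<1/4$, the decoder recovers all but a fraction

$$b^{-2\gamma}\delta/(1/4-\delta)^2$$

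of the original bits. The encoder and decoder have bounded depth and size $O(Hkb2^b)$.

*Proof:* Place the signs $x_i$ on the vertices of the graph. At each vertex, record a block consisting of the products over all $2^b$ subsets of its list of neighbors.

Two recorded products whose subsets differ only by an occurrence of $i$ give, on multiplication, a vote for $x_i$. Decode $x_i$ by the majority of all these votes in all copies. A block with an average fraction $\delta_v$ of errors gives a fraction at most $2\delta_v$ of wrong votes for each neighbor. Thus $x_i$ is recovered unless the average of $\delta_v$ over its neighbors is at least $1/4$. Now apply (18).

*Lemma 6:* For all sufficiently large $\ell$, there is a code for words of length $\ell$ that corrects any fraction at most $1/8$ of errors. Its encoder and decoder have bounded depth and size at most $\ell^C$.

*Proof:* Put $a=\lceil\log\ell\rceil$ and $\nu=\lceil\log\ell/\log a\rceil$, and let $q$ be the least power of 2 with $q\ge a^2$. Choose a set $\Gamma$ of $a$ elements of the field $\mathbb F_q$. Write the $\ell$ bits at distinct points of $\Gamma^\nu$, and zeros at the remaining points. Interpolate by a polynomial $f$ of degree less than $a$ in each variable. Its total degree is at most $\nu(a-1)\le q-2$.

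Let $\pi:\mathbb F_q\to\mathbb F_2$ be additive with $\pi(1)=1$, and record $g=\pi\circ f$ on $\mathbb F_q^\nu$. There are at most $(a\ell)^3$ recorded bits, each a parity of the original ones.

A polynomial in one variable of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence

$$g(p)=\sum_{s\in\mathbb F_q\setminus\{0\}}g(p+sy)\qquad(p,y\in\mathbb F_q^\nu).$$

For uniform $y$, each point on the right is uniform. If the fraction of errors is at most $1/(2q)$, the majority of these parities over $y$ therefore recovers $g(p)$.

Next apply Lemma 5 repeatedly, $\lceil2/\gamma\rceil$ times, with $H=1$ and with $b$ the largest power of $b_0$ not exceeding $\log\ell$. Each encoding multiplies the length by at most $\ell$. Each decoding reduces an error fraction $\delta\le1/8$ to at most $64b^{-2\gamma}\delta$. The fraction left is $O((\log\ell)^{-4})$, which is below $1/(2q)$ for large $\ell$.

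*Lemma 7:* Fix $0<\eta<1/4$ and an integer $H\ge1$. For every sufficiently large power $\ell$ of $b_0$ and every $d$, there is an encoding $F$ of words of length $d$ with the following properties.

a) From $H$ copies of $F(x)$ with an average fraction of errors at most $1/4-\eta$, the decoder produces a word within distance $4\ell^{-2\gamma}d$ of $x$.

b) If $\operatorname{dis}(x,y)\le d/\ell^2$, then $F(x)$ and $F(y)$ differ in a fraction at most $\eta$ of their positions.

c) The encoder and decoder have bounded depth and size at most $d\ell^C$.

*Proof:* Use the graph of degree $\ell$ on $d$ vertices. At each vertex, encode the list of neighboring bits by Lemma 6. Encode the resulting word once more by Lemma 5, with a fixed $b=b(\eta)$ satisfying $b^{-2\gamma}/(4\eta^2)\le1/32$.

The decoder of Lemma 5 leaves a fraction at most $1/32$ of errors. At most a quarter of the blocks can then be decoded incorrectly by Lemma 6. Recover each bit by majority over the blocks containing it. Inequality (18), with $\delta=1/4$ and $\theta=1/2$, gives a).

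Changing at most $d/\ell^2$ bits alters a fraction at most $1/\ell$ of the first encoding, and at most $b/\ell$ of the second. This gives b) for large $\ell$. The factors depending on $H$ and $b$ are absorbed in $\ell^C$, which gives c).

### B. Construction of the Net

The circuits cannot simply be joined in a loop. The initial errors may fill a whole circuit with false values, and an autonomous net receives no signal that recall has begun. We use a long shift register, in which the false outputs of the first few transitions are outvoted.

*Theorem 5:* For every $0<\rho<1/4$ there are $\alpha_\rho>0$ and $C_\rho$ with the following property. For all sufficiently large $n$ and all $n^{-1/2}\le\alpha\le\alpha_\rho$, some net of $n$ threshold elements has at least $2^{\alpha n}$ equilibrium states, each of which is reached from every state within distance $\rho n$ in at most

$$\tau(n,\alpha)+C_\rho$$

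transitions.

*Proof:* Put $\eta=(1/4-\rho)/5$, $H=\lceil1/\eta\rceil$, and $d=\lceil2\alpha n\rceil$. Let $\ell$ be a power of $b_0$, sufficiently large in terms of $\rho$, to be specified below. Let $F$ be the encoding of Lemma 7, of length $n_1$, and put $s=\lfloor d/\ell^2\rfloor$.

Take the net of Theorem 4 with $d$ elements and rate at least $1/2$. Denote its operator by $T_0$ and its memory by $X_0$. Its function $\phi$ satisfies

$$\delta\le\phi(\delta d)\le C\delta\ln(e/\delta).$$

For large $\ell$, we thus have $\phi(4\ell^{-2\gamma}d)\le\ell^{-\gamma}$ and $\phi(3s)\le1/\ell$. By (17), the following hold for every $x\in X_0$.

- A bounded number of applications of $T_0$ carries $N(x,4\ell^{-2\gamma}d)$ into $N(x,s)$.
- One application carries $N(x,3s)$ into $N(x,s)$.
- Every state of $N(x,s)$ reaches $x$ within $j_0=\lceil\log(\log n/\log\ell)\rceil$ applications.

The net has five parts.

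1. The *register* has $P$ stages, each with room for $G$ words of length $n_1$. At each transition, every stage after the first copies its predecessor.

2. The *decoder* reads the register. For each of the $n_1$ positions, its first layer compares the fraction of positive signs among the $PG$ copies with $(i-\tfrac12)/H$, $i=1,\dots,H$. This produces $H$ words whose average fraction of errors exceeds that of the register by at most $1/(2H)\le\eta$. The decoder of Lemma 7 follows, and then a bounded number of layers computing $T_0$. Let $D$ be the total depth and $v$ the output. If the register at time $t$ differs from $PG$ copies of $F(x)$ in a fraction at most $\rho+3\eta$ of its elements, then
$$v(t+D)\in N(x,s). \tag{19}$$

3. The *core* has $d$ elements, with state $u$, and has the weights and thresholds of $T_0$.

4. The *comparator* has three layers. The first two test whether $\operatorname{dis}(u,v)>2s$, while carrying $v$ along. The third has two elements for each $i$. One fires when the test succeeds and $v_i=1$, and the other when it succeeds and $v_i=-1$. Their difference enters the $i$th core element with a weight large enough to dominate its other inputs. Thus, for $t\ge0$,
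$$u(t+4)=\begin{cases}v(t),&\operatorname{dis}(u(t),v(t))>2s,\\T_0u(t+3),&\text{otherwise.}\end{cases} \tag{20}$$

5. The *encoder* writes $G$ copies of $F(u(t))$ into the first register stage at time $t+D'$.

Both $D$ and $D'$ are bounded by absolute constants. Put $t_1=D+D'+7$ and $P=\lceil t_1/\eta\rceil$.

We next fix the sizes. There is an absolute constant $C_3\ge1$ such that, for large $\ell$, both $Pn_1$ and the number of elements outside the register are at most $d\ell^{C_3}$. Choose $\ell$ as the largest power of $b_0$ not exceeding $\alpha^{-1/(2C_3)}$. For sufficiently small $\alpha_\rho$, this $\ell$ is as large as required, and

$$2d\ell^{C_3}\le6\sqrt\alpha\,n\le\eta n,\qquad\log\ell\ge c\log(2/\alpha).$$

Take $G$ as large as a total of $n$ elements permits, and let any remaining elements have constant output. The register then contains at least $(1-\eta)n$ elements.

For $x\in X_0$, let $\hat x$ be the state in which $u=x$, the register holds copies of $F(x)$, and all circuit elements have the values determined by these inputs. The comparator's test fails in this state, so $\hat x$ is an equilibrium. There are at least $2^{d/2}\ge2^{\alpha n}$ such states.

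Start the net within distance $\rho n$ of $\hat x$. We prove by induction that the fraction of errors in the register never exceeds $\rho+3\eta$. Suppose this is true before time $t$. By (19), $v$ lies in $N(x,s)$ at all times from $D$ to $t$.

By (20), every value of $u$ at times from $D+4$ to $t$ is either one of these values of $v$ or the image under $T_0$ of the preceding value of $u$. Hence, once $u$ lies in $N(x,3s)$ at a time at least $D+3$, it lies in $N(x,s)$ at all later times up to $t$.

At time $D+3$, there are two possibilities. If $\operatorname{dis}(u,v)\le2s$, then $u\in N(x,3s)$. Otherwise, $u(D+7)=v(D+3)$. In both cases,

$$u(t')\in N(x,s)\qquad(D+7\le t'\le t). \tag{21}$$

The register at time $t$ holds three kinds of contents.

- Those surviving from time zero contribute a fraction at most $\rho/(1-\eta)\le\rho+\eta$ of errors.
- Those written before time $t_1$ occupy a fraction at most $t_1/P\le\eta$ of the register.
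- Those written from time $t_1$ onward have a fraction at most $\eta$ of errors, by (21) and Lemma 7 b).

The total is at most $\rho+3\eta$, which completes the induction.

Both $u$ and $v$ consequently lie in $N(x,s)$ from time $D+7$ onward. By (20), the core then follows $T_0$ alone after time $D+10$, and equals $x$ from time $D+10+j_0$ onward. Within a further $D'+P+D+3$ transitions, the encoder, register, decoder, and comparator take their values in $\hat x$. Since $j_0\le\tau(n,\alpha)+C$, the theorem follows.

*Corollary:* Fix $0<\epsilon\le1/2$ and $0<\rho<1/4$. For all sufficiently large $n$, some net of $n$ elements has at least $2^{n^{1-\epsilon}}$ equilibrium states, each recalled exactly from any $\rho n$ errors within $\log(1/\epsilon)+C_\rho$ transitions.

The constant $1/4$ cannot be increased, however much time is allowed. The neighborhoods from which different equilibrium states are recalled must be disjoint. For fixed $\rho>1/4$, the Plotkin bound [18] limits their number to a constant depending only on $\rho$.

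## V. Conclusions

The reduction of errors in one state transition has been bounded in terms of the number of remembered states, with no restriction on the weights. At every fixed rate $0<\alpha<1$, this determines the largest $k$th stability domain up to a logarithmic factor. It also determines, up to an additive constant, the time of nested recall from a small fixed fraction of errors. A net with negative correlation weights attains both limits. A second construction recalls $2^{n^{1-\epsilon}}$ states from any fixed fraction of errors below $1/4$ in a time independent of $n$.

Two questions remain open. One is whether the time in Theorem 5 can be attained through nested domains when the rate tends to zero. The other is whether a net of fixed positive rate can recall faster than order $\log\log n$ without such domains.
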